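# Throughput Loss of Least Received Scheduling in Chunked Network Coding Broadcast: Three Sharp Asymptotic Regimes and a Blasius Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station broadcasts a file, coded in batches of $K$ packets, to $N$ receivers that accept only their current batch. In every slot each receiver is connected independently with probability $p$, and the base station knows who is connected. We ask what fraction of the throughput the Least Received (LR) policy loses when connections may be rare, and how the receivers spread along the file.

The relevant population size is $\lambda=Np$. For all parameter values we bound the expected completion time of LR, replacing $N$ by $1+(N-1)p$ in every batch but one. For long files we find the asymptotic loss in three regimes, and prove that no policy does asymptotically better there. The loss is $(N-1)p/2$ if $\lambda K\to0$. It is $\beta\sqrt{\lambda/K}$ if $N\to\infty$, $\lambda\to0$ and $\lambda K\to\infty$. It is $\sqrt{2(1-p)\ln\lambda/K}$ if $\lambda\to\infty$, $K/\ln\lambda\to\infty$ and $p$ is bounded away from 1. Here $\beta\approx0.619$ is the entrainment constant of the Blasius mixing layer of fluid mechanics. In the second regime, every asymptotically optimal policy arranges the receivers in the velocity profile of that layer.

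## I. Introduction

With random linear network coding (RLNC), one transmission can serve receivers that have missed different packets. To limit the decoding cost, a large file is cut into batches of $K$ packets, and each batch is coded separately. If a receiver stores only the batch it is decoding, receivers in different batches compete for the channel.

Skevakis and Lambadaris [2] proposed the *Least Received* (LR) policy, which sends the earliest batch needed by a connected receiver. They treated its optimality for two receivers in [3]. With Halabian [1], they asserted optimality for every $N$ and approximated the completion time by that of a *modified* LR policy, which starts a batch only when everyone has decoded the previous one. For long files and large $N$, this approximation predicts a relative overhead of $\sqrt{2(1-p)\ln N/K}$.

The approximation ignores slots in which all the trailing receivers are disconnected. LR gives those slots to the leaders, and they are frequent when $p$ is small. For $N=6$, $p=0.2$ and a 10% delay tolerance, the approximation asks for $K=125$, while the simulated LR policy needs only $K=25$ [2, Table III]. The true loss depends on how far apart the receivers are, and that spread is itself controlled by the losses. We ask what shape this balance produces and what it costs.

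### A. Contributions and Related Work

Our *contributions*, all for i.i.d. channels whose current state is known, are:

1. A closed form upper bound on the expected completion time of LR, for all parameter values.
2. The asymptotic throughput loss of LR for long files, with its constant, in the three regimes of Theorem II.2, and matching lower bounds for all policies.
3. The limiting distribution of the receivers along the file when $N\to\infty$ and $1/K\ll Np\ll1$.
4. A proof that, when $Np\to\infty$ with $p$ bounded away from 1, the loss for long files can vanish if and only if $K/\ln(Np)\to\infty$.

Related studies fall into two groups. The first analyzes one batch at a time [4]–[6], so the delay is a maximum of $N$ independent variables. In particular, Swapna, Eryilmaz and Shroff [5] found a throughput transition at $K\asymp\ln N$ for fixed $p$. Our fourth contribution extends this threshold to all channel-aware batch schedules and to vanishing $p$, where its location changes. The growth of $N$, $p$ and the file size was proposed for study in [2]. We know of no earlier treatment of vanishing connectivity or of the receiver profile.

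The second group studies travelling waves of particles that slow down when they are ahead [7], [8]. There the slowdown is a prescribed function of rank, whereas ours is produced by batch boundaries and is subject to control. Our wave turns out to be the mixing layer computed by Chapman [9] and Lock [10]. One upper bound uses the idea of coupling to independent particles, from propagation of chaos [11].

Section II states the model and results, and Section III proves them. Section IV treats the coding window size, and Section V concludes.

## II. Problem Statement - Main Results

### A. System Model

We use the model of [1], with $N\ge2$, $0<p<1$, $q=1-p$ and $\lambda=Np$.

*Base Station:* The file has $F=bK$ packets in $b$ batches. In each slot at most one coded packet, from one batch, is sent. Any $K$ coded packets of a batch decode it.

*Channel:* The indicators $C_i(t)$ that receiver $i$ is connected (ON) in slot $t\ge1$ are i.i.d. Bernoulli($p$).

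*Receivers:* Receiver $i$ holds $X_i(t)$ packets after slot $t$, with $X_i(0)=0$. Its batch is $\lfloor X_i/K\rfloor+1$, so finished receivers are in batch $b+1$. It gains a packet exactly when it is ON and its batch is sent.

*Batch Scheduling Policy:* A policy $\pi$ may use all past and current channel states, and may randomize or idle. Its completion time is $T^\pi=\min\{t:X_i(t)=F\text{ for all }i\}$. LR sends the smallest batch among the unfinished ON receivers.

### B. Problem Statement

A receiver alone would obtain throughput $p$. We define the *throughput loss* and its long-file limits by
$$\delta_b^\pi=1-\frac{F}{p\,\mathbb ET^\pi},\qquad \delta^{LR}=\limsup_{b\to\infty}\delta_b^{LR},\qquad \delta^*=\liminf_{b\to\infty}\inf_\pi\delta_b^\pi .$$
Clearly $\delta^*\le\delta^{LR}$. Our goal is to evaluate both.

The two need separate arguments, because the exact optimality asserted in [1] fails in general. Take $K=1$, $b=2$ and $N=4$. With positive probability LR reaches the state $(0,1,1,1)$ with everyone ON. Its decision leaves a mean remaining time equal to the expected maximum of four geometric variables, which is $(25/12+o(1))/p$ as $p\to0$. Sending batch 2 leaves only $2/p$.

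### C. Main Results

**Theorem II.1.** *For all $N,p,K,b$,*
$$p\,\mathbb ET^{LR}\le F+\sqrt{2qF\Lambda}+\Lambda,\qquad \Lambda=\ln N+(b-1)\ln\big(1+(N-1)p\big).$$

Taliaferro [12] proved that $g''+a(u)/g=0$, $g(0)=g(1)=0$, has a unique positive solution on $(0,1)$ whenever $a$ is positive and continuous with $\int_0^1u(1-u)a(u)\,du<\infty$. Let $g$ be the solution of
$$g\,g''=-2u,\qquad g(0)=g(1)=0. \tag{1}$$
Put $\beta=g'(0)/2$, and define $P$ by $P'=g(P)$ and $P(0)=1/2$.

We check in Section III-A that $P$ is a distribution function, and that $P=f'$ for a function satisfying
$$f'''+2ff''=0,\qquad f'(-\infty)=0,\quad f'(\infty)=1,\quad f(-\infty)=-\beta .$$
This is the Blasius problem for a stream mixing with fluid at rest [9], [10]. Its numerical solution gives $\beta\approx0.619$. The proofs do not use this value.

**Theorem II.2.** *Along any sequence of triples $(N,p,K)$, the following hold.*

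*(a) If $\lambda K\to0$, then $\delta^{LR}\sim\delta^*\sim (N-1)p/2$.*

*(b) If $N\to\infty$, $\lambda\to0$ and $\lambda K\to\infty$, then $\delta^{LR}\sim\delta^*\sim\beta\sqrt{\lambda/K}$.*

*(c) If $\lambda\to\infty$, $K/\ln\lambda\to\infty$ and $p$ is bounded away from 1, then $\delta^{LR}\sim\delta^*\sim\sqrt{2q\ln\lambda/K}$.*

Let $\sigma=\sqrt{K/\lambda}$. For $y\in\mathbb R^N$, measure its distance from the profile, up to translation, by
$$\operatorname{dist}(y)=\inf_c\sup_x\big|N^{-1}\#\{i:y_i\le x+c\}-P(x)\big| .$$

**Theorem II.3.** *In regime (b), consider any family of policies with $\limsup_b\delta_b^\pi\le(\beta+o(1))/\sigma$, for example LR. For every $a>0$,*
$$\limsup_{b\to\infty}\frac{\mathbb E\,\#\{t<T^\pi:\operatorname{dist}(X(t)/\sigma)>a\}}{\mathbb ET^\pi}\longrightarrow0 .$$

## III. Proof of the Theorems

### A. Notation - Definitions

- We consider only policies with $\mathbb ET<\infty$, and write $\delta=\delta_b^\pi$. After time $T$ the channels continue and $X_i=F$.
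- A bar denotes an average over receivers. The letters $c,C$ denote positive constants. Terms $o(1)$ refer to the sequence $(N,p,K)$ and are uniform in $b$ and the policy.
- Receiver $i$ has a *loss* when it is ON and gains nothing. Its cumulative loss is $L_i(t)=\sum_{s\le t}C_i(s)-X_i(t)$. By Wald's identity,
$$\mathbb EL_i(T)=p\,\mathbb ET-F=\delta p\,\mathbb ET. \tag{2}$$

We now check the properties of $P$. Concavity gives $g(u)\ge cu$ near 0, so $g''$ is bounded there and $0<\beta<\infty$. By (1), $(g'(P))'=-2P$, and also $P''=g'(P)P'$. Hence $P'$ cannot vanish at a finite point, and $P$ increases from 0 to 1 on $\mathbb R$. With $G(x)=\int_{-\infty}^xP$, integration gives
$$P''=2(\beta-G)P'. \tag{3}$$
Thus $P$ has exponentially small tails, and $f=G-\beta$ solves the Blasius problem.

### B. Roadmap of the proof

For LR we derive a recursion for the times at which receivers decode successive batches. Its exponential moments give Theorem II.1 and the upper bound in (c). In regime (b) we compare it with independent Markov chains whose equilibrium is close to $P$.

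Each lower bound has its own argument. In (a), two receivers rarely share a batch. In (b), we construct a rank-weighted average of the positions that every policy must slow down. In (c), we show that selecting favourable slots for a batch costs more than it saves.

### C. Theorem II.1 - Details of the proof

Under LR, let $t_i(\ell)=\min\{t:X_i(t)\ge\ell K\}$. Call slot $s$ *$\ell$-busy* if some $j$ with $t_j(\ell)\ge s$ is ON in it. Let $B_\ell(t)$ count the $\ell$-busy slots after $t$.

A slot is *free* for $i$ if no receiver in a smaller batch is ON. Let $\tau_{i,k}$ be the number of free slots that $i$ spends waiting for its $k$th packet, including the slot of reception. Let $\nu_i(\ell)$ be the sum of the $\tau_{i,k}$ over batch $\ell$.

**Lemma 1.** *The $\tau_{i,k}$ are i.i.d. geometric with mean $1/p$. For $0\le\ell<b$,*
$$t_i(\ell+1)\le t_i(\ell)+B_\ell(t_i(\ell))+\nu_i(\ell+1), \tag{4}$$
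*and $\nu_i(\ell+1)$ is independent of $t_i(\ell)+B_\ell(t_i(\ell))$.*

*Proof.* In each slot, reveal the channels in increasing order of batch. If the slot is free for $i$, and $i$ awaits packet $k$, read its channel from a sequence of coins reserved for $(i,k)$. Otherwise read an auxiliary coin indexed by the receiver and slot. Every coin is fresh, so the channels have the correct law, and $\tau_{i,k}$ is the index of the first success in its sequence.

The times $t_j(\ell)$ and the $\ell$-busy slots depend only on the auxiliary coins and the sequences with $k\le\ell K$. This gives independence. While $i$ is in batch $\ell+1$, each slot is free for $i$ or $\ell$-busy, which gives (4). ∎

Fix $0<\theta<p$. The $k$th busy slot after $t$ is at least $t+k$. Writing $t_j=t_j(\ell)$, we therefore have
$$e^{\theta(t_i+B_\ell(t_i))}\le e^{\theta t_i}+\sum_{j\ne i}\sum_{s\ge1}\mathbf 1\{t_j\ge s\}\,C_j(s)\big(e^{\theta s}-e^{\theta(s-1)}\big).$$
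The event $\{t_j\ge s\}$ is decided before slot $s$, so the inner sum has mean $p(\mathbb Ee^{\theta t_j}-1)$. Put $\psi(\theta)=\ln\mathbb Ee^{\theta\tau_{1,1}}$. By symmetry and Lemma 1,
$$\mathbb Ee^{\theta t_i(\ell+1)}\le\big(1+(N-1)p\big)e^{K\psi(\theta)}\,\mathbb Ee^{\theta t_i(\ell)} .$$
Since $t_i(1)=\nu_i(1)$ and $e^{\theta T}\le\sum_ie^{\theta t_i(b)}$, Jensen's inequality yields $\theta\,\mathbb ET\le\Lambda+F\psi(\theta)$.

Now $\psi'=1/(1-qe^\theta)\le1/(p-\theta)$, $(\ln\psi'')'=2\psi'-1$ and $\psi''(0)=q/p^2$. Hence $\psi''\le q/(p-\theta)^2$. Integrating twice, with $x=\theta/p$, gives $\psi(\theta)\le x+qx^2/(2(1-x))$. With $r=x/(1-x)$ we obtain
$$p\,\mathbb ET\le F+\Lambda+qFr/2+\Lambda/r .$$
Minimizing over $r>0$ proves the theorem. ∎

### D. Theorem II.2(a) - Details of the proof

**1) Upper bound.** Let $T_1$ be the first time that a receiver finishes under LR, and let $V=\sum_i(X_i-\bar X)^2$. In each state, the expected increments of the receivers are ordered oppositely to their positions. So the drift of $V$ is at most $N$.

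For fixed $N,p,K$, Theorem II.1 then gives $\mathbb EV(T_1)=O(b)$. The mean number of packets missing at $T_1$ is thus $O(\sqrt b)$. Every slot up to $T$ delivers a packet with probability at least $p$, so $\mathbb E(T-T_1)=O(\sqrt b)$.

Up to $T_1$, the number of losses in a slot is at most the number of ON pairs. By (2),
$$N\delta p\,\mathbb ET\le\tbinom N2p^2\,\mathbb ET+O(\sqrt b).$$
Hence $\delta^{LR}\le(N-1)p/2$.

**2) Lower bound.** Fix a policy and a pair $i\ne j$. Let $\varphi(x)=x^2/(2K)$ for $|x|\le K$, and $\varphi(x)=|x|-K/2$ otherwise. This function is convex and 1-Lipschitz.

Adding $C_i-C_j$ to $X_i-X_j$ never lowers $\varphi$ in mean, and raises it by $pq/K$ if $i$ and $j$ share a batch. Each loss lowers it by at most 1. Also $X_i=X_j$ at times $0$ and $T$. By (2), the mean number of slots in which the pair shares a batch is at most $2K\delta\,\mathbb ET/q$.

If exactly two receivers are ON and their batches differ, at least one has a loss. Thus
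$$N\delta p\ge\tbinom N2p^2q^{N-2}(1-2K\delta/q).$$
With $d=(N-1)pq^{N-2}/2$, this says $\delta\ge d/(1+2Kd/q)$. The right side is asymptotic to $(N-1)p/2$ when $\lambda K\to0$. ∎

### E. Theorems II.2(b) and II.3 - Details of the proof

**1) Upper bound.** Put $\zeta=\sigma^{-1/2}$ and $\lambda'=(1+\zeta)\lambda$. We may assume that both are at most 1.

Every $\ell$-busy slot delivers a packet of a batch at most $\ell$, so $B_\ell(t)\le\sum_j(\ell K-X_j(t))_+$. If $j$ lacks $r\ge1$ of these packets at time $t$, its last $r-1$ waiting periods lie entirely after $t$. Therefore
$$(\ell K-X_j(t))_+\le(1+\zeta)p\,(t_j(\ell)-t)_++\omega_j(\ell),$$
where
$$\omega_j(\ell)=1+\max_{0\le r\le\ell K}\ \sum_{k=\ell K-r+1}^{\ell K}\big(1-(1+\zeta)p\tau_{j,k}\big).$$
A random walk with step mean $-\zeta<0$ and step variance $v$ has expected supremum at most $v/(2\zeta)$ [13]. Hence $\mathbb E\omega_j(\ell)\le3/\zeta$.

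Define
$$y_i(\ell)=\frac{\ell K-pt_i(\ell)}\sigma,\qquad \xi_i(\ell)=\frac{K-p\nu_i(\ell)}\sigma,\qquad \Psi(y)_i=y_i-\frac{\lambda'}N\sum_j(y_i-y_j)_+ .$$
Then (4) gives
$$y_i(\ell+1)\ge\Psi(y(\ell))_i+\xi_i(\ell+1)-\frac p\sigma\sum_j\omega_j(\ell). \tag{5}$$
The map $\Psi$ preserves coordinatewise order and commutes with adding a constant to all coordinates. We compare (5) with the chains
$$Z_i(\ell+1)=Z_i(\ell)+\lambda'\big(\beta-G(Z_i(\ell))\big)+\xi_i(\ell+1). \tag{6}$$

**Lemma 2.** *In regime (b), the chain (6) has invariant laws that have bounded second moments and converge weakly to $P$.*

The proof is in Appendix A.

Start the $Z_i$ from this invariant law, independently of each other and of the channels. At every step they are i.i.d. with that law. Let $\Delta(\ell)$ be the $L^1$ distance between their empirical distribution function and $P$. The expected integrand tends to zero pointwise and is at most $C/(1+x^2)$, so $\mathbb E\Delta(\ell)=o(1)$. Moreover,
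$$\sup_x\Big|\frac1N\sum_j(x-Z_j(\ell))_+-G(x)\Big|\le\Delta(\ell).$$

Let $D(\ell)=\max_i(Z_i(\ell)-y_i(\ell))$. By (5), (6) and the two properties of $\Psi$,
$$D(\ell+1)\le D(\ell)+\lambda'(\beta+\Delta(\ell))+\frac p\sigma\sum_j\omega_j(\ell).$$
The added terms have mean at most $\lambda(\beta+o(1))$. Finally, $(pT-F)/\sigma\le D(b)+\max_i|Z_i(b)|$, and the last term has a finite mean that does not depend on $b$. Dividing by $F/\sigma$ and letting $b\to\infty$ gives
$$\delta^{LR}\le(\beta+o(1))\,\sigma\lambda/K=(\beta+o(1))/\sigma .$$

**2) A rank-weighted average.** Fix $\varepsilon,R>0$ and a smooth, positive, nonincreasing function $h$ on $[0,1]$ with integral 1. Constants and $o(1)$ terms in the rest of this subsection may depend on these choices. Let $H(u)=\int_u^1h$, and let $W$ be standard normal. For $y\in\mathbb R^N$ define
$$P_y(x)=\frac1N\sum_i\mathbb P(y_i+\varepsilon W\le x),\qquad \Phi(y)=\int\big(H(P_y(x))-\mathbf 1\{x<0\}\big)\,dx,$$
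$$w_i(y)=\mathbb E\,h\big(P_y(y_i+\varepsilon W)\big),\qquad I(y)=\frac12\int H''(P_y)\,(P_y')^2\,dx,$$
$$J(y)=I(y)+\frac1{N^2}\sum_{i<j}\min(w_i,w_j)\min(|y_i-y_j|,R).$$
The first term of $J$ will measure the slowdown of $\Phi$ due to channel noise, and the second the slowdown due to conflicts. They cannot both be small.

**Lemma 3.** *For every $a>0$ there is $\kappa>0$ with the following property. For every $\gamma>0$ one can choose $h,\varepsilon,R$ so that, for all $N$ and $y$,*
$$J(y)\ge\beta-\gamma+\kappa\,\mathbf 1\{\operatorname{dist}(y)>a\}.$$

The proof is in Appendix B.

Adding a constant to every coordinate adds that constant to $\Phi$. Differentiation and one integration by parts give
$$\partial_i\Phi=w_i/N>0,\qquad \sum_i\partial_i^2\Phi=-2I+O(1/N).$$
For $1\le k\le3$, both the $L^1$ norm and the supremum norm of $\partial_s^kP_{y+sv}$ are at most $C\,\overline{|v|^k}$. By Hölder's inequality, the third derivative of $\Phi$ in direction $v$ is $O(\overline{|v|^3})$. The functions $w_i$ and $I$ are bounded, and their definitions give
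$$|w_i(y+v)-w_i(y)|\le C\big(|v_i|+\overline{|v|}\big),\qquad |I(y+v)-I(y)|\le C\,\overline{|v|}. \tag{7}$$

**3) One slot.** Fix any policy. Let $Y_i(t)=(X_i(t)-pt)/\sigma$, let $\Phi_t=\Phi(Y(t))$, and let $\mathbb E_t$ denote expectation given the history through slot $t$. Put $M=\lambda\sigma=K/\sigma$, which tends to infinity. Let $\chi_{ij}(t)$ indicate that $i$ and $j$ are in different batches.

In the next slot, first add $v_i=(C_i-p)/\sigma$ to $Y_i$, and then subtract the scaled losses. Since $\mathbb E|v_i|^3\le p/\sigma^3$, the first operation changes $\Phi$ in mean by $-(p/\sigma^2)(I+o(1))$. The second can only lower $\Phi$.

With probability $p^2q^{N-2}$ the ON set is exactly $\{i,j\}$. If also $\chi_{ij}=1$, at least one of the two has a loss. By (7), this lowers $\Phi$ by at least $(\min(w_i,w_j)-C/\sigma)/(N\sigma)$. Since $M/\sigma=\lambda\to0$, we obtain
$$\mathbb E_t[\Phi_t-\Phi_{t+1}]\ge\frac p{\sigma^2}\Big[I+\frac{q^{N-2}M}{N^2}\sum_{i<j}\chi_{ij}\min(w_i,w_j)-o(1)\Big], \tag{8}$$
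with all quantities evaluated at time $t$.

**4) One batch period.** Let $n=\lceil K/p\rceil$ and $e_i=\max_{0\le s\le n}|Y_i(t+s)-Y_i(t)|$. Suppose that $X_j(t)\le X_i(t)$. Then $\chi_{ij}(t+s)=1$ whenever a multiple of $K$ lies in
$$\big(X_j(t)+ps+\sigma e_j,\ X_i(t)+ps-\sigma e_i\big].$$
Modulo $K$, the points $ps$ with $0\le s<n$ have gaps of at most $p$. An arc of length $A\le K$ therefore contains at least $A/p-1$ of them. We have $M\sigma=K$, $M/n\to0$, and eventually $M\ge R$. It follows that
$$\frac Mn\sum_{s=0}^{n-1}\chi_{ij}(t+s)\ge\min\big(|Y_i(t)-Y_j(t)|,R\big)-e_i-e_j-o(1).$$

During the period, (7) changes each $w_i$ by at most $C(e_i+\bar e)$ and $I$ by at most $C\bar e$. For nonnegative numbers, $(x-x')_+(z-z')_+\ge xz-xz'-x'z$. Hence the average of the bracket in (8) over the period is at least $J(Y(t))-C\bar e-o(1)$. Doob's inequality gives
$$\mathbb E_t\bar e\le C\sqrt\lambda+\sigma^{-1}\mathbb E_t[\bar L(t+n)-\bar L(t)].$$
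Consequently
$$\mathbb E_t[\Phi_t-\Phi_{t+n}]\ge\frac{np}{\sigma^2}\Big[J(Y(t))-o(1)-\frac C\sigma\,\mathbb E_t[\bar L(t+n)-\bar L(t)]\Big]. \tag{9}$$

**5) The whole file.** Sum (9) over $0\le t<T$ and take expectations. The increments of $\Phi_t$ and $\bar L(t)$ are bounded. Up to errors bounded independently of $b$, the two sums telescope to $n(\Phi_0-\Phi_T)=n(pT-F)/\sigma$ and $n\bar L(T)$. Using (2) and $np/\sigma^2\le2\lambda$, we get
$$(1+C\lambda)\,\sigma\delta\ge\frac{\mathbb E\sum_{t<T}J(Y(t))}{\mathbb ET}-o(1)-\frac{C_{N,p,K}}b .$$
Apply Lemma 3. Let $b\to\infty$, pass to the limit along the sequence, and then let $\gamma\to0$. Dropping the indicator gives $\liminf\sigma\delta^*\ge\beta$, which completes Theorem II.2(b). Keeping it gives Theorem II.3, because $\kappa$ does not depend on $\gamma$. ∎

### F. Theorem II.2(c) - Details of the proof

Put $s=\sqrt{2q\ln\lambda/K}$, which tends to zero. Theorem II.1 gives $\delta^{LR}\le(1+o(1))s$. For the lower bound it suffices to consider policies with $\delta\le s\le1/2$. For these, $\mathbb ET\le2bK/p$.

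The *main batch* of a slot is the batch with the most receivers at its start, ties going to the smallest. The *label* of a slot is the batch sent if someone gains a packet, and the main batch otherwise. Let $n_\ell$ count the slots up to $T$ with label $\ell$. Then $T\ge\sum_{\ell\le b}n_\ell$. For each $\ell\le b$, every receiver is ON in at least $K$ slots with label $\ell$.

Labels depend on the current channels. The next lemma bounds the resulting bias.

**Lemma 4.** *Let $\lambda^c\le\mu\le\lambda$ for a fixed $c>0$. Let the coefficients $a_{i\ell}(t)$ be determined before slot $t$, with $|a_{i\ell}(t)|\le1$ and $p\sum_ia_{i\ell}(t)^2\le\mu$. Define*
$$S_\ell=\max_{t'\le T}\Big|\sum_{t\le t'\text{ with label }\ell}\ \sum_ia_{i\ell}(t)\big(C_i(t)-p\big)\Big|.$$
*For the policies above and large $\lambda$,*
$$\frac1b\sum_{\ell\le b}\mathbb ES_\ell\le C\mu^{2/3}\,\frac{\sqrt{K\ln\lambda}}p .$$

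The proof is in Appendix C. We apply the lemma twice.

**1) A baseline.** Take all coefficients equal to 1 and $\mu=\lambda$. Then $S_\ell\ge NK-\lambda n_\ell$, so
$$\frac1b\sum_{\ell\le b}\mathbb E(K/p-n_\ell)_+=o(sK/p). \tag{10}$$

**2) The extra slots.** Fix $0<\theta<1$ and put $n_0=\lfloor(1+\theta s)K/p\rfloor$. Define
$$\varphi(x)=\min\{1,(K-x)_+/\sqrt K\}^2,\qquad u_r(x)=\mathbb E\varphi\big(x+\mathrm{Bin}(r,p)\big).$$
We have $(\varphi(x+1)-\varphi(x))^2\le4\varphi(x)/K$ and $u_r\ge qu_{r-1}$. Thus $d_r(x)=u_{r-1}(x+1)-u_{r-1}(x)$ satisfies
$$d_r(x)^2\le4u_r(x)/(qK). \tag{11}$$

Fix $\ell$. After $k\le n_0$ slots with label $\ell$, let $x_i$ be the number of them in which $i$ was ON, and put $U=\sum_iu_{n_0-k}(x_i)$. If $k<n_0$, the next such slot changes $U$ by exactly $\sum_id_{n_0-k}(x_i)(C_i-p)$.

The initial value $U_0$ is at least $N\,\mathbb P(\mathrm{Bin}(n_0,p)\le K-\sqrt K)$. This binomial has variance $(1+o(1))qK$. The deviation is $(\theta+o(1))\sqrt{2\ln\lambda}$ standard deviations, and this number is $o(\sqrt K)$. The binomial moderate deviation estimate, which follows from Stirling's formula, makes the probability $\lambda^{-\theta^2+o(1)}$. Hence $\mu=pU_0$ satisfies $\lambda^{1-\theta^2-o(1)}\le\mu\le\lambda$.

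Take $a_{i\ell}=\sqrt{qK/8}\;d_{n_0-k}(x_i)$ until $k=n_0$ or $|U-U_0|\ge U_0/2$, and zero afterwards. By (11), these coefficients satisfy the conditions of Lemma 4.

If $n_\ell\le n_0$, then $U=0$ at time $T$, because all $x_i\ge K$. This forces $S_\ell\ge c\sqrt K\mu/p$. Markov's inequality gives
$$\frac1b\sum_{\ell\le b}\mathbb P(n_\ell\le n_0)\le C\mu^{-1/3}\sqrt{\ln\lambda}=o(1). \tag{12}$$

Finally,
$$n_\ell\ge K/p+(n_0-K/p)\mathbf 1\{n_\ell>n_0\}-(K/p-n_\ell)_+ .$$
By (10) and (12), $p\,\mathbb ET\ge F(1+\theta s-o(s))$. Hence $\delta\ge(\theta-o(1))s$, and we let $\theta\to1$. ∎

## IV. Minimum Coding Window Size

In [1] and [2], the window $K$ is chosen from an approximation, so as to keep the mean completion time within a factor $1+\eta$ of its value for $K=F$. That value is at least $F/p$. The following rule therefore meets the constraint rigorously.

**Corollary IV.1.** *For $\eta>0$, we have $\mathbb ET^{LR}\le(1+\eta)F/p$ whenever*
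$$K\ge\frac{2(q+\eta)}{\eta^2}\Big[\ln\big(1+(N-1)p\big)+\frac{\ln N}b\Big].$$

*Proof.* The hypothesis gives $\Lambda/F\le\eta^2/(2(q+\eta))$. Put $z=\eta/(q+\eta)$. Theorem II.1 bounds the relative excess by $\eta(\sqrt{1-z}+z/2)\le\eta$. ∎

**Corollary IV.2.** *Let $\lambda\to\infty$ with $p$ bounded away from 1. Then $\delta^*\to0$ if and only if $K/\ln\lambda\to\infty$. The same holds for $\delta^{LR}$.*

*Proof.* Sufficiency follows from Theorem II.2(c).

For necessity, a system with window $mK$ can simulate a policy for window $K$, sending the large batch that contains the chosen small one. By induction no receiver falls behind its simulated copy. Discarding fewer than $m$ final batches, we get $\delta^*(mK)\le\delta^*(K)$.

Suppose that $K=O(\ln\lambda)$ and $\delta^*(K)\to0$ along a subsequence. Choose integers $m$ so that $mK/\ln\lambda\to\infty$ slowly enough that $\delta^*(K)=o(\sqrt{\ln\lambda/(mK)})$. This contradicts Theorem II.2(c) for the window $mK$. ∎

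## V. Conclusions

For long files over i.i.d. channels, we determined the throughput loss of LR in three asymptotic regimes and showed that it matches the best possible loss. When $N\to\infty$ and $1/K\ll Np\ll1$, the receivers form a Blasius mixing layer whose width is of order $\sqrt{K/(Np)}$ packets.

We have not determined the constants in the crossovers $NpK\asymp1$ and $Np\asymp1$, or for bounded $N$ in the middle regime. The upper bound of Theorem II.1 holds in these cases too. Finding the optimal profile when $Np$ tends to a positive constant is a natural next problem.

## Appendix A: Proof of Lemma 2

The noise $\xi$ has mean zero, variance $q\lambda$ and fourth moment $O(K^2/\sigma^4)=O(\lambda^2)$. Hence $\mathbb E|\xi|^3=O(\lambda^{3/2})$.

The drift $d=\beta-G$ is strictly decreasing and 1-Lipschitz, with a zero $z_0$. Put $r=|z-z_0|$. The deterministic part of a step replaces $r$ by $r'=r-\lambda'|d(z)|\in[0,r]$, and $|d(z)|\ge c$ when $r\ge1$. Taylor's formula gives $\mathbb E|r'\pm\xi|^3\le r'^3+3r'q\lambda+\mathbb E|\xi|^3$. Therefore
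$$\mathbb E\big[|Z(1)-z_0|^3\mid Z(0)=z\big]\le r^3+\lambda(C-cr^2).$$
Summing, the time averages of the laws of the chain started at $z_0$ have uniformly bounded second moments. The transition kernel is weakly continuous, so any weak limit of these averages is invariant and obeys the same bound.

For smooth compactly supported $\varphi$, one step from $z$ changes $\varphi$ in mean by
$$\lambda'd(z)\varphi'(z)+\tfrac12q\lambda\varphi''(z)+O\big(\lambda^{3/2}+\lambda^2(1+z^2)\big).$$
Integrate against the invariant law and divide by $\lambda$. Every subsequential limit $\rho$ of the invariant laws then satisfies $\int(d\varphi'+\varphi''/2)\,\rho(dz)=0$.

Thus $\rho$ has a $C^1$ density, also written $\rho$, and $\rho'-2d\rho$ equals a constant $c_1$. Since $d\rho$ is integrable, $\rho(x)=c_1x+O(1)$ on $\mathbb R$. Nonnegativity forces $c_1=0$. By (3), $\rho=P'$. ∎

## Appendix B: Proof of Lemma 3

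**1) Reduction to quantiles.** Let $Q=P_y^{-1}$. A change of variables gives $I=\int_0^1H''/(2Q')\,du$.

Let $W,W'$ be independent standard normal variables. By Jensen's inequality,
$$\min(w_i,w_j)\ge\mathbb E\min\big\{h(P_y(y_i+\varepsilon W)),\,h(P_y(y_j+\varepsilon W'))\big\}.$$
Adding these noises changes $\min(|y_i-y_j|,R)$ by at most $\varepsilon|W-W'|$. For a uniform index $i$, the variable $P_y(y_i+\varepsilon W)$ is uniform on $(0,1)$. Averaging over all ordered pairs $(i,j)$ gives
$$J\ge\int_0^1\frac{H''}{2Q'}\,du+\iint_{v<u}h(u)\min\big(Q(u)-Q(v),R\big)\,dv\,du-\varepsilon h(0). \tag{13}$$

**2) The ideal weight.** Let $\phi=\frac32g-ug'$. Differentiating (1) shows that $\phi''=2u\phi/g^2$. Concavity of $g$ gives $\phi\ge g/2>0$, and $\phi(u)\sim\beta u$ at 0. Thus $\phi$ is convex and increasing. By reduction of order,
$$H_0(u)=\beta\phi(u)\int_u^1\frac{dv}{\phi(v)^2}$$
satisfies $H_0''=2uH_0/g^2$. We have $H_0(0+)=1$, and $0<H_0(u)\le\beta(1-u)/\phi(u)$ gives $H_0(1-)=0$. So $H_0$ is convex and decreasing.

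Put $m=uH_0/g$. Then $4m=(gH_0'-g'H_0)'$. Near 0,
$$gH_0'-g'H_0\le-g'H_0\to-2\beta.$$
Near 1, where $g'<0$ and $H_0'$ is bounded,
$$gH_0'-g'H_0\ge gH_0'\to0.$$
Therefore
$$2\int_0^1m\ge\beta. \tag{14}$$
With $z=gQ'$, we also have the identity
$$\frac{H_0''}{2Q'}+uH_0Q'=m\Big(\frac1z+z\Big)=2m+m\,\frac{(z-1)^2}z. \tag{15}$$

**3) Choice of $\kappa$.** For $0<\alpha<1/2$, put
$$A=\int_\alpha^{1-\alpha}|Q'-1/g|,\qquad A_0=\int_\alpha^{1-\alpha}1/g .$$
If $A\le\alpha$, then $|Q(u)-Q(1/2)-P^{-1}(u)|\le\alpha$ on $[\alpha,1-\alpha]$. A translate of $P_y$ is then within $(1+\max g)\alpha$ of $P$ everywhere.

If also $\varepsilon\le\alpha^2$, Chebyshev's inequality places the empirical distribution function of $y$ between $P_y(x-\alpha)-\alpha^2$ and $P_y(x+\alpha)+\alpha^2$. So $\operatorname{dist}(y)\le2(1+\max g)\alpha$. Fix $\alpha$ so that this is at most $a$. For $\varepsilon\le\alpha^2$, the inequality $\operatorname{dist}(y)>a$ then implies $A>\alpha$.

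On $[\alpha,1-\alpha]$ we have $mg\ge c_0:=\alpha H_0(1-\alpha)$. By the Cauchy–Schwarz inequality, with integrals over this interval,
$$A^2\le\int\frac{(z-1)^2}{gz}\int\frac zg\le\frac{A+A_0}{c_0}\int m\,\frac{(z-1)^2}z .$$
Hence $\operatorname{dist}(y)>a$ implies
$$\int_\alpha^{1-\alpha}m\,\frac{(z-1)^2}z\ge\kappa:=\frac{c_0\alpha^2}{\alpha+A_0}. \tag{16}$$

**4) Choice of $h$, $R$ and $\varepsilon$.** Fix a small $\gamma'>0$. By (14), some compact interval $\mathcal I\subset(0,1)$ contains $[\alpha,1-\alpha]$ and satisfies $2\int_{\mathcal I}m\ge\beta-\gamma'$.

Take smooth cutoffs $0\le\vartheta_k\le1$, compactly supported in $(0,1)$, increasing in $k$, and eventually equal to 1 on every compact subset. The functions
$$h_k(u)=\frac1k-H_0'(1-)+\int_u^1\vartheta_kH_0''$$
are smooth, positive and nonincreasing on $[0,1]$. They converge to $-H_0'$ in $L^1$. Let $h$ be $h_k$ normalized to have integral 1. For large $k$ and small $r>0$, we have $\mathcal I\subset(r,1-r)$ and, on $\mathcal I$,
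$$H''\ge(1-\gamma')H_0'',\qquad (u-r)\big(H(u)-H(1-r)\big)\ge(1-\gamma')\,uH_0(u). \tag{17}$$
Choose $R$ with $r^2h(1)R\ge\beta+\kappa$.

*Case 1: $Q(1-r)-Q(r)\ge R$.* The region $v<r$, $u>1-r$ in (13) gives $J\ge\beta+\kappa-\varepsilon h(0)$.

*Case 2: $Q(1-r)-Q(r)<R$.* The truncation is inactive on $r<v<u<1-r$. By Fubini's theorem, this region contributes
$$\int_r^{1-r}(u-r)\big(H(u)-H(1-r)\big)Q'(u)\,du$$
to (13). Restricting both single integrals to $\mathcal I$ and using (15)–(17), we find
$$J\ge(1-\gamma')\big(\beta-\gamma'+\kappa\,\mathbf 1\{\operatorname{dist}(y)>a\}\big)-\varepsilon h(0).$$

In both cases the lemma follows by taking first $\gamma'$ and then $\varepsilon\le\alpha^2$ sufficiently small. ∎

## Appendix C: Proof of Lemma 4

In a given slot write $\xi_\ell=\sum_ia_{i\ell}(C_i-p)$, with $\xi_{b+1}=0$.

First replace the labels by the main batches. These are known before the slot, so the sums become martingales with conditional variance at most $\mu$ per contributing slot. By the Doob and Cauchy–Schwarz inequalities, their expected maxima add up to at most $2\sqrt{\mu b\,\mathbb ET}$.

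The replacement matters only in a slot where some receiver $j$ outside the main batch gains a packet. The total error in that slot is at most
$$\Xi_j=|\xi_{\text{main batch}}|+|\xi_{\text{batch of }j}|.$$
Condition on the past. Let $k$ be the number of receivers outside the main batch, and let $\mathcal L$ be the number of losses in the slot. If $k=0$ there is no error, so assume $k\ge1$.

The batches can be split into two groups with at least $N/3$ and $k/3$ receivers respectively. If the main batch has at least $N/3$ members, use it as the first group. Otherwise collect batches until their total first reaches $N/3$. A loss occurs whenever both groups have an ON receiver, so
$$\mathbb E\mathcal L\ge(1-q^{N/3})(1-q^{k/3})\ge c\,kp/\lambda. \tag{18}$$

Call a receiver $j$ outside the main batch *bad* if it is ON and either $\Xi_j>\mu^{2/3}$ or fewer than $\lambda/4$ receivers outside its own batch are ON. At least $N/2$ receivers lie outside its batch. Given $C_j=1$, the Bernstein and Chernoff inequalities bound the probability that $j$ is bad by
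$$4e^{-c\mu^{1/3}}+e^{-\lambda/16}.$$
This is smaller than every fixed negative power of $\lambda$. Also $\mathbb E[\Xi_j^2\mid C_j=1]\le4(\mu+1)$. By Cauchy–Schwarz and (18), for large $\lambda$,
$$\sum_j\mathbb E\big[\Xi_j\mathbf 1\{j\text{ is bad}\}\big]\le kp\lambda^{-3}\le\mathbb E\mathcal L/\lambda .$$

If a receiver $j$ outside the main batch gains a packet and is not bad, then $\mathcal L\ge\lambda/4$, and so $\Xi_j\le4\mu^{2/3}\mathcal L/\lambda$. The mean error in the slot is therefore at most $5\mu^{2/3}\mathbb E\mathcal L/\lambda$.

By (2), the mean total number of losses up to $T$ is $\lambda\delta\,\mathbb ET$. Hence
$$\sum_{\ell\le b}\mathbb ES_\ell\le2\sqrt{\mu b\,\mathbb ET}+5\mu^{2/3}\delta\,\mathbb ET .$$
Substituting $\delta\le s$ and $\mathbb ET\le2bK/p$ proves the lemma. ∎
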